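\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{The Haar property of Multidimensional Chebyshev spaces and Gauss
cubature on free hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chebyshev systems on an interval are characterized by the Haar property, that
is, by the uniqueness of best uniform approximation. Kounchev has proposed
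solution spaces of elliptic equations of order $2M$, with the polyharmonic
functions as the model, as their analog in $\R^n$. Whether these spaces have
the Haar property was left open. We prove three results for every $n\ge2$:

1. Elliptic operators of order $2M$ whose smooth solutions have the Haar
property on all smooth subdomains exist if and only if $M\neq2$. The
polyharmonic functions of order $M\ge2$ fail to have it in every bounded domain.

2. Haar's theorem is restored in norms containing the derivatives up to order
$M-1$. For self-adjoint operators with strong unique continuation, uniqueness
in these norms is equivalent to uniqueness in the Dirichlet problem on all
subdomains. For no operator can $M-1$ be replaced by $M-2$.

3. Measures with nearly radial moments have Gauss cubature formulas with
positive weights on $N$ analytic hypersurfaces, exact for the polyharmonic
functions of order $2N$.

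\textbf{MSC2020: 41A52, 41A50, 31B30, 35J40, 35R35, 65D32.}

\textbf{Keywords:} Chebyshev systems, Haar property, polyharmonic functions,
Gauss cubature, free boundary problems.
\end{abstract}

\section{Introduction}

By the theorem of Haar \cite{haar}, a finite-dimensional space of continuous
functions gives unique best uniform approximations exactly when it is spanned
by a Chebyshev system. By the theorem of Mairhuber \cite{mairhuber}, no such
space of dimension above one exists on a domain in $\R^n$, $n\ge2$. A
multidimensional theory therefore needs infinite-dimensional spaces. Kounchev
\cite{k08,k11} has proposed the solution spaces of the operators
\begin{equation}
P=Q_M\frac1{\rho_M}\cdots Q_2\frac1{\rho_2}Q_1\frac1{\rho_1},\label{product}
\end{equation}
where the $Q_j$ are second order elliptic operators with the maximum principle
and the $\rho_j$ are smooth functions without zeros. He calls them
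\emph{Multidimensional Chebyshev spaces} of \emph{Harmonic Dimension} $M$. The
leading example is $P=\Delta^M$.

This definition imitates the boundary value properties of Chebyshev systems.
In \cite[section 4.2]{k08} it is remarked that a generalization through the
Haar property would be natural, but has not been achieved. Our \emph{aim} is
to decide in which Harmonic Dimensions this property can hold, and whether
the polyharmonic functions have it.

For $M=1$ much is known. Characterization and uniqueness of best harmonic
approximations go back to Burchard \cite{burchard} and to Hayman, Kershaw and
Lyons \cite{hkl}. Gauthier and Zwick \cite{gz} extended the conditions for best
approximation to arbitrary compact sets and to more general elliptic equations.
We know of no earlier result deciding uniqueness for $M\ge2$. Atakhodzhaev
\cite{ata} found a nonzero biharmonic function vanishing on two nested ovals.
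This does not settle the question, because non-uniqueness requires in addition
a measure on the zero set which annihilates \emph{all} solutions.

The contributions of the paper are the following.

\begin{enumerate}
\item The Haar property can hold in every Harmonic Dimension except $M=2$, and
$\Delta^M$ has it only for $M=1$ (Theorem \ref{Tmain}).

\item Uniqueness in the Dirichlet problem on subdomains, the property which
motivates the definition in \cite{k11}, corresponds to uniqueness of best
approximation in $C^{M-1}$ (Theorem \ref{Thaar}).

\item We construct Gauss cubature formulas whose nodes are hypersurfaces
determined by the measure (Theorem \ref{Tgauss}). For Lebesgue measure on a
ball the nodes are spheres, and the formula is due to Bojanov and Dimitrov
\cite{bd}. Kounchev and Render \cite{kr} treat non-radial measures by choosing
nodes separately for each spherical harmonic, which in general gives signed
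measures. For harmonic functions and one hypersurface, such identities define
the quadrature surfaces of potential theory, cf.\ \cite{gs}.
\end{enumerate}

\section{Multidimensional Chebyshev spaces and the Haar property}

Throughout, $n\ge2$ and $P$ is an elliptic operator of order $2M$ with real
$C^\infty$ coefficients in a domain $D\subset\R^n$. It need not have the form
(\ref{product}). A \emph{subdomain} is a bounded domain $G$ with $C^\infty$
boundary and $\ov G\subset D$. We put
\[
X(P,G)=\{v\in C^\infty(\ov G):Pv=0\}.
\]
Functions are real-valued unless stated otherwise.

\begin{definition}
The operator $P$ has the \textbf{Haar property} if, for every subdomain $G$,
every $f\in C(\ov G)$ has at most one best uniform approximation from $X(P,G)$.
\end{definition}

Our \textbf{main result} is the following.

\begin{theorem}\label{Tmain}
Operators of order $2M$ with the Haar property exist if and only if $M\ne2$.
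More precisely, $\Delta$ has this property, and:

1. Let $M\ge2$ and let $G\subset\R^n$ be any nonempty bounded open set. There
is a Lipschitz function whose best uniform approximations on $G$ by solutions
of $\Delta^Mv=0$ in $G$ contain an infinite-dimensional convex set. This set
consists of functions polyharmonic in a ball containing $\ov G$.

2. No operator of order four has the Haar property. It fails on arbitrarily
small strictly convex subdomains around every point.

3. Let $M\ge3$ and $0<\delta\le1$. Put $i(j)=1$ for odd $j$, $i(j)=2$ for even
$j$, and
\begin{equation}
P=\Delta^{M-2}\,\frac1\rho\,\Delta^2,\qquad
\rho(x)=1+\delta\sum_{j=1}^\infty e^{-\sqrt{j!}}\cos\left(j!\,x_{i(j)}\right).
\label{lacunary}
\end{equation}
Then $P$ has the Haar property in $D=\R^n$.
\end{theorem}

Since $\sum e^{-\sqrt{j!}}<1$, the smooth function $\rho$ is positive. Thus
(\ref{lacunary}) has the form (\ref{product}), and its coefficients tend in
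$C^\infty$ to those of $\Delta^M$ as $\delta\to0$. Our uniqueness statements
concern approximants smooth up to the boundary, and we do not assert that
every $f$ has a best approximation.

Here is the \emph{idea}, in heuristic form. Uniqueness fails when the zero set
of a solution $u$ carries an annihilating measure. On an interval this is
impossible: $u$ has at most $2M-1$ zeros, while the measure needs $2M+1$
points. In $\R^n$ a closed hypersurface plays the role of two points. One
expects an infinite-dimensional space of solutions vanishing on $N=M-1$ such
hypersurfaces, so finitely many further zeros can be imposed at no cost. If the
hypersurfaces are the nodes of a Gauss formula for a finite sum of point masses,
the error functional annihilates the polyharmonic functions of order $2N$.
Finally, $2N\ge M$ exactly when $M\ge2$.

For $M=2$ the single hypersurface solves an elliptic free boundary problem,
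which is stable under perturbation of $P$. For $M\ge3$ the outermost
hypersurface is overdetermined even as a free boundary. The construction then
depends on analyticity, and a non-analytic coefficient can destroy it.

\section{Plan of the paper}

Section \ref{Sreminder} recalls the elliptic theory and the duality arguments
which we use. Section \ref{Sgauss} constructs the Gauss cubature. Sections
\ref{Spoly}, \ref{Sfour} and \ref{Sexist} prove the three items of Theorem
\ref{Tmain}. Section \ref{Shaar} contains the generalization of Haar's theorem,
which includes the known case $P=\Delta$. Two results on free boundaries are
proved in the Appendix.

\section{Elliptic equations and Haar's argument -- a reminder\label{Sreminder}}

We write $P^*$ for the formal adjoint and $\dn$ for the normal derivative. Up
to sign $P$ is strongly elliptic. Hence its Dirichlet problem, with data
$\dn^jv$ for $j<M$, is Fredholm of index zero on every subdomain, both in
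$C^\infty$ and in H\"older spaces. Solutions with smooth data are smooth up to
the boundary. For these facts and for $L_q$ regularity see \cite{adn,lm}. Where
indicated, we assume the following conditions.

\begin{description}
\item[(U)] A solution of $Pv=0$ or of $P^*v=0$ in a connected open set vanishes
identically if it has a zero of infinite order.
\item[(D)] For every open $W\Subset D$, the only solution of $Pv=0$ in
$H_0^M(W)$ is $v=0$.
\end{description}

The operator $\Delta^M$ satisfies both. All operators (\ref{product}) satisfy
(U), by Aronszajn's theorem \cite{aronszajn} applied to one factor at a time.
The zeros of finite order of a smooth function lie on countably many
hypersurfaces. So under (U) the zero set of a nonzero $u\in X(P,G)$ has
measure zero.

\begin{definition}
Let $J^kf=(\partial^\alpha f)_{|\alpha|\le k}$. A \textbf{norm of order} $k$ on
$C^k(\ov G)$ is a norm $\|f\|=\max_{x\in\ov G}|J^kf(x)|_x$, where $|\cdot|_x$
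is a Euclidean norm depending continuously on $x$. The operator $P$ has the
\textbf{Haar property of order} $k$ if, for every subdomain $G$ and every such
norm, every $f\in C^k(\ov G)$ has at most one best approximation from $X(P,G)$.
\end{definition}

The next two lemmas adapt the classical duality proof of Haar's theorem, cf.\
\cite{singer}.

\begin{lemma}\label{Lnecessary}
Let $k\le2M-1$. Suppose that $f$ has two best approximations from $X(P,G)$ in a
norm of order $k$, with difference $u\ne0$. Then there is a nonzero
$g\in L_1(D)$, vanishing outside $\ov G$, such that $P^*g$ is supported in
$Z=\{x\in\ov G:J^ku(x)=0\}$. If $k=0$, then $P^*g$ is a measure.
\end{lemma}

\begin{proof}
The distance $d$ from $f$ to $X(P,G)$ is positive. By the theorems of
Hahn--Banach and Riesz there is a functional
\[
T(\phi)=\int_{\ov G}\langle e(x),J^k\phi(x)\rangle\,d\lambda(x)
\]
which vanishes on $X(P,G)$ and has $T(f)=d$. Here $\lambda$ is a probability
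measure and $e(x)$ has norm one in the dual of $|\cdot|_x$. Every best
approximation $v$ satisfies $\langle e,J^k(f-v)\rangle=d$ for $\lambda$-almost
all $x$. By strict convexity this determines $J^k(f-v)(x)$. Hence
$\supp\lambda\subset Z$.

The range of $P$ on $C^\infty(\ov G)$ is closed, since it contains a closed
subspace of finite codimension. By the open mapping and Hahn--Banach theorems,
$T=g\circ P$ for a continuous functional $g$ on $C^\infty(\ov G)$. Thus $g$ is
a distribution supported in $\ov G$ with $P^*g=T\neq0$. Measures belong to
$W^{-1,q}$ for $1<q<n/(n-1)$. So $T\in W^{-2M,q}$, and $g\in L_q$ by elliptic
regularity.
\end{proof}

\begin{lemma}\label{Lsufficient}
1. Let $X$ be a space of continuous functions on a bounded set, annihilated by
a measure $\mu\ne0$ whose positive and negative parts have disjoint compact
supports. Then there is a Lipschitz function $f$ such that, for every Lipschitz
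$u\in X$ vanishing on $\supp\mu$, all small multiples of $u$ are best uniform
approximations to $f$.

2. Let $T(\phi)=\int_S\langle m,J^k\phi\rangle\,d\lambda$ annihilate $X(P,G)$,
where $S\subset\ov G$ is compact, $m$ is continuous and $\lambda$ is a nonzero
positive measure. Let $f\in C^k(\ov G)$ and $u\in X(P,G)$ satisfy
$\langle m,J^kf\rangle>0$ and $J^ku=0$ on $S$. Then $0$ and $u$ are both best
approximations to $f$ in some norm of order $k$.
\end{lemma}

\begin{proof}
1. Take a Lipschitz $\varphi$ with $|\varphi|\le1$ and $\varphi=\pm1$ on
$\supp\mu^\pm$. Put $d(x)=\min\{1,\dist(x,\supp\mu)\}$ and $f=(1-d)\varphi$.
Since $\int(f-v)\,d\mu=\|\mu\|$, we have $\|f-v\|\ge1$ for $v\in X$. For small
$t$ we have $|tu|\le d$, so $\|f-tu\|\le1$.

2. Changing $\lambda$, we may assume $\langle m,J^kf\rangle=1$ on $S$. Extend
$m$ continuously to $\ov G$ and put
\[
N_x(\xi)^2=\langle m,\xi\rangle^2+\left|\xi-\langle m,\xi\rangle J^kf\right|^2,
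\qquad
|\xi|_x=\frac{N_x(\xi)}{\max\{1,N_x(J^kf)+N_x(J^ku)\}}.
\]
Then $\|f\|\le1$ and $\|f-u\|\le1$. On $S$ the denominator equals one, so
$\lambda(S)=T(f-v)\le\lambda(S)\|f-v\|$ for all $v\in X(P,G)$.
\end{proof}

\section{Gauss cubature on free hypersurfaces\label{Sgauss}}

Let $B_R$ be the open ball of radius $R$ about the origin, and let $d\theta$ be
the normalized measure on the unit sphere $\Sp$. Fix $s>(n-1)/2$. Let
$|\cdot|_s$ be the norm of $H^s(\Sp)$ defined by spherical harmonics, scaled so
that $\max|f|\le|f|_s$ and $|fg|_s\le|f|_s|g|_s$. For a power series $f$ let
$[f]_m$ be its homogeneous part of degree $m$. The real series with
\[
\|f\|_R=\sum_{m\ge0}R^m\,\bigl|[f]_m\bigr|_s<\infty
\]
form a Banach algebra $A_R$ of functions analytic in $B_R$. Let $H_R$ be its
subspace of harmonic functions.

A homogeneous polynomial $f$ of degree $m$ satisfies
$|f(z)|\le(2|z|)^m\max_\Sp|f|$ on $\mathbb{C}^n$, because $2^{-m}f(x+iy)$ is a
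Fourier coefficient of $f(x\cos t+y\sin t)$. It also satisfies
$|f|_s\le C(1+m)^s\max_\Sp|f|$. With Cauchy's inequalities this gives, for
power series and complex $z$,
\begin{equation}
\sup_{|z|<R/2}|f(z)|\le\|f\|_R\le C\sup_{|z|<2R}|f(z)|.\label{complex}
\end{equation}
Every $f\in A_R$ has a unique decomposition $f=\Pi f+|x|^2\Q f$ with $\Pi f$
harmonic. In each degree the two terms are orthogonal in $H^s(\Sp)$, so
\begin{equation}
\|\Pi\|\le1,\qquad\|\Q\|\le R^{-2}.\label{fischer}
\end{equation}

Let $Y_{l,i}$ be an orthonormal basis of the homogeneous harmonic polynomials of
degree $l$. We collect the moments of a compactly supported signed measure
$\nu$ in the formal series
\[
\widehat\nu_p=\sum_{l,i}\Bigl(\int|x|^{2p}Y_{l,i}\,d\nu\Bigr)Y_{l,i},
\qquad p=0,1,\dots
\]
For a radial measure these are constants.

\begin{theorem}\label{Tgauss}
Let $0<r_1<\dots<r_N$, $\alpha_1,\dots,\alpha_N>0$ and $R>1/r_1$. Put
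$c_p=\sum_j\alpha_jr_j^{2p}$. If
\[
\kappa=\max_{0\le p\le2N-1}\|\widehat\nu_p-c_p\|_R
\]
is small enough, then there are nested closed analytic hypersurfaces
$\Gamma_1,\dots,\Gamma_N$ with positive analytic densities $\omega_j$ such that
\begin{equation}
\int v\,d\nu=\sum_{j=1}^N\int_{\Gamma_j}v\,\omega_j\,d\sigma\label{gauss}
\end{equation}
whenever $\Delta^{2N}v=0$ in a ball about the origin containing $\supp\nu$ and
the $\Gamma_j$. Moreover,
\begin{equation}
\Gamma_j=\bigl\{y/|y|^2:\ y\in B_R,\ |y|^2=b_j(y)\bigr\},\label{nodes}
\end{equation}
where $b_j\in H_R$ and $\|b_j-r_j^{-2}\|_R=O(\kappa)$.
\end{theorem}

For example, $r_j^2$ and $\alpha_j$ may be the classical Gauss nodes and weights
of a positive radial measure in the variable $|x|^2$. The theorem then applies
to this measure plus any small signed measure on a fixed compact subset of
$B_{r_1}$. The residue calculation below is modelled on Arnold's proof of
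Newton's theorem for hyperbolic layers \cite{arnold}.\medskip

\begin{proof}
\textbf{(1)} Let $a,b\in A_R$ be close to constants $a_0>0$ and
$b_0\in(0,R^2)$. For $\theta\in\Sp$ the function $t^2-b(t\theta)$ has exactly
two zeros in the disc $|t|\le R$, by Rouch\'e's theorem. It is negative at $0$
and positive at $\pm R$. So the zeros are simple and real. We denote the
positive one by $t(\theta)$; the negative one is $-t(-\theta)$. Define
\[
\int v\,d\mu_{a,b}=\int_\Sp v\Bigl(\frac\theta t\Bigr)
\frac{2t\,a(t\theta)}{2t-\theta\cdot\nabla b(t\theta)}\bigg|_{t=t(\theta)}d\theta .
\]
This measure has a positive analytic density on the hypersurface (\ref{nodes})
corresponding to $b$, which is close to the sphere of radius $b_0^{-1/2}$.

\textbf{(2)} We claim that its moments are
\begin{equation}
(\widehat{\mu_{a,b}})_p=F_p(a,b):=\sum_{i\ge0}\Pi\Q^i\bigl(ab^{\,i-p}\bigr).
\label{moments}
\end{equation}
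At $x=\theta/t(\theta)$ we have $|x|^{2p}=b(t\theta)^{-p}$. Replacing $a$ by
$ab^{-p}$, we may therefore assume $p=0$. Let $Y$ be a homogeneous harmonic
polynomial of degree $l$. The geometric series gives
\[
I(\theta):=\frac1{2\pi\sqrt{-1}}\oint_{|t|=R}
\frac{t^{1-l}a(t\theta)}{t^2-b(t\theta)}\,dt=\sum_{i\ge0}[ab^i]_{l+2i}(\theta).
\]
The spherical harmonic component of degree $l$ of $[ab^i]_{l+2i}$ is
$[\Pi\Q^i(ab^i)]_l$. Hence $\int YI\,d\theta=\int Y[F_0(a,b)]_l\,d\theta$.

Now compute $I$ by residues. For $l<2$ there is no pole at $t=0$. For $l\ge2$
the residue there is $[a/(|y|^2-b)]_{l-2}(\theta)$, a polynomial of degree
$l-2$, which is orthogonal to $Y$. The residue at $t=t(\theta)$ is
\[
r(\theta)=\frac{t^{1-l}a(t\theta)}{2t-\theta\cdot\nabla b(t\theta)},
\]
and the residue at $-t(-\theta)$ is $(-1)^lr(-\theta)$. Since
$Y(-\theta)=(-1)^lY(\theta)$, we get
$\int YI\,d\theta=2\int Yr\,d\theta=\int Y\,d\mu_{a,b}$. This proves
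(\ref{moments}).

\textbf{(3)} By (\ref{fischer}), the $i$-th term of (\ref{moments}) has norm at
most
\[
\|ab^{-p}\|_R\left(\frac{b_0+\|b-b_0\|_R}{R^2}\right)^i,
\]
also for complex $a,b$. So $F_p$ is an analytic map from a neighborhood of
$(a_0,b_0)$ in $H_R\times H_R$ into $H_R$. Since $\Q$ vanishes on $H_R$, only
the term $i=0$ contributes to its derivative at $(a_0,b_0)$, which is
\[
(\dot a,\dot b)\longmapsto b_0^{-p}\dot a-p\,a_0b_0^{-p-1}\dot b .
\]
Consider in $H_R^{2N}$ the system
\[
\sum_{j=1}^NF_p(a_j,b_j)=\widehat\nu_p,\qquad p=0,\dots,2N-1.
\]
For $\kappa=0$ it is solved by $a_j=\alpha_j$, $b_j=r_j^{-2}$. Its derivative
there is a constant matrix. Up to nonzero factors in the columns, this is the
confluent Vandermonde matrix with the double nodes $r_j^2$, so it is
invertible. The inverse function theorem gives a solution within $O(\kappa)$ of
these constants.

Thus (\ref{gauss}) holds for $v=|x|^{2p}Y$ with $p<2N$. By Almansi's expansion,
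every solution of $\Delta^{2N}v=0$ in a ball about the origin is a locally
uniform limit of combinations of these polynomials.
\end{proof}

\section{A Mairhuber type theorem for the polyharmonic functions\label{Spoly}}

We apply the cubature to point masses clustered near the origin. Its nodes then
have defining functions which are analytic in a very large ball. We divide by
these functions, in the manner of the Fischer decompositions used in \cite{ks}.
\medskip

\begin{proof}[Proof of Theorem \ref{Tmain}, item 1]
\textbf{(1)} We may assume $\ov B_1\subset G$. Put $N=M-1$, so that $2N\ge M$.
Fix $0<r_1<\dots<r_N<1$ and $\alpha_j=1$. The polynomial
\[
e_0=|x|^{2N}-\prod_{j=1}^N(|x|^2-r_j^2)
\]
has degree $2N-2$. So we can choose $L$ with $\ov G\subset B_L$ and
$\|e_0\|_L<L^{2N}$. Then we fix $R>8L/r_1^2$.

\textbf{(2)} Let $\sigma_0$ be the sum of the normalized measures on the
spheres $|x|=r_j$; its moment series are the constants $c_p$. Put $d=4N-2$, and
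choose a finite set $E\subset B_1$ on which interpolation by polynomials of
degree $\le d$ is uniquely solvable. Let $\nu$ be the measure on
$\varepsilon E$ which agrees with $\sigma_0$ on these polynomials. Its total
variation is $O(\varepsilon^{-d})$ as $\varepsilon\to0$.

Let $p\le2N-1$. The part of degree $l$ of $\widehat\nu_p-c_p$ vanishes if
$2p+l\le d$, which includes $l=0$. Otherwise its $|\cdot|_s$ norm is at most
$C(1+l)^C\varepsilon^{2p+l-d}$. Hence $\kappa=O(\varepsilon)$, and for small
$\varepsilon$ Theorem \ref{Tgauss} applies. The measure
\[
\mu=\sum_{j=1}^N\omega_j\,d\sigma|_{\Gamma_j}-\nu
\]
is supported in $B_1$ and annihilates all solutions of $\Delta^Mv=0$ in $G$. It
is nonzero, and its positive and negative parts have disjoint compact supports.

\textbf{(3)} For complex $x$ with $|x|<2L$, consider the equation
\[
\Psi\,b_j(x/\Psi)=1\qquad\text{in the disc }|\Psi-r_j^2|\le r_j^2/2 .
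\]
Here $|x/\Psi|<R/2$, so $b_j(x/\Psi)=r_j^{-2}+O(\varepsilon)$ by
(\ref{complex}). By Rouch\'e's theorem there is a unique solution $\Psi_j(x)$.
It is holomorphic, real for real $x$, and equal to $r_j^2+O(\varepsilon)$. By
(\ref{complex}) again, $\Psi_j\to r_j^2$ in $A_L$. For $x\in\Gamma_j$, formula
(\ref{nodes}) shows that $\Psi=|x|^2$ is a solution in this disc. Therefore
\[
w=\prod_{j=1}^N(|x|^2-\Psi_j)=|x|^{2N}-e
\]
vanishes on all the $\Gamma_j$. Since $e\to e_0$ in $A_L$, we can fix
$\varepsilon$ so that $\|e\|_L<L^{2N}$.

\textbf{(4)} By (\ref{fischer}) the operator $q\mapsto\Q^N(wq)=q-\Q^N(eq)$ is
invertible on $A_L$. So for every $h\in H_L$ there is $u=wq\in A_L$ with
$\Q^Nu=h$. Then $\Q^{N+1}u=0$, that is,
\[
u=\sum_{p=0}^N|x|^{2p}\,\Pi\Q^pu ,
\]
and so $\Delta^Mu=0$ in $B_L$. These functions form an infinite-dimensional
space and vanish on the $\Gamma_j$. Those which also vanish on $\varepsilon E$
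form a subspace of finite codimension in it. Item 1 of Lemma \ref{Lsufficient}
completes the proof.
\end{proof}

\section{Operators of order four\label{Sfour}}

On a general subdomain, a representation of interior values of solutions needs
all $M$ Dirichlet data. By choosing the subdomain we can dispense with one.

\begin{proposition}\label{Pfree}
Let $M\ge2$. Every point of $D$ lies in arbitrarily small strictly convex
subdomains $G$ on which
\[
\int v\,d\nu=\sum_{j=0}^{M-2}\int_{\partial G}m_j\,\dn^jv\,d\sigma
\qquad\text{for all }v\in X(P,G).
\]
Here $\nu$ is a signed measure with finite support in $G$, the $m_j$ are smooth,
and $m_{M-2}$ has no zeros.
\end{proposition}

The proof is in section \ref{Afree}. The next theorem contains item 2 of
Theorem \ref{Tmain}.

\begin{theorem}\label{Tfour}
No operator of order $2M\ge4$ has the Haar property of order $M-2$. Uniqueness
fails on the subdomains of Proposition \ref{Pfree}, and for $M=2$ it fails in
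the usual uniform norm.
\end{theorem}

\begin{proof}
By the Fredholm property, the $u\in X(P,G)$ with $\dn^ju=0$ on $\partial G$ for
$j\le M-2$ form an infinite-dimensional space. So some nonzero $u$ has
$J^{M-2}u=0$ on $S=\partial G\cup\supp\nu$.

The function $m_{M-2}$ has one sign on the connected set $\partial G$. For $M=2$
apply item 1 of Lemma \ref{Lsufficient} to $\mu=m_0\,d\sigma-\nu$. In general
apply item 2 to the difference of the two sides in Proposition \ref{Pfree}.
Take for $f$ a smooth function which equals $\pm\dist(x,\partial G)^{M-2}$ near
$\partial G$ and has the appropriate sign at each atom of $\nu$.
\end{proof}

\section{Spaces with the Haar property in Harmonic Dimension $M\ge3$\label{Sexist}}

In this section $P$ is the operator (\ref{lacunary}), so that
$P^*=\Delta^2\rho^{-1}\Delta^{M-2}$. The key fact is local.

\begin{proposition}\label{Plocal}
Let a smooth hypersurface $\Gamma$ divide a domain $U$ into two connected parts
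$U^\pm$. Suppose that $g\in L_1(U)$ vanishes in $U^-$ and that $P^*g$ is a
measure supported on $\Gamma$. Then $g=0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Tmain}, item 3]
Suppose that uniqueness fails on $G$. Take $u$, $g$ and $Z$ from Lemma
\ref{Lnecessary} with $k=0$, and put $S=\supp g$. By (U), each component of
$\R^n\setminus Z$ either lies in $S$ or misses $S$. Since $Z$ has measure zero,
$S$ is the closure of its interior and $\partial S\subset Z$.

Extend $u$ smoothly to $\R^n$. It has a zero of finite order at some point of
$\partial S$. If $\partial S$ meets $G$, this is immediate from (U). Otherwise
$S=\ov G$; if $u$ were flat on $\partial G$, its extension by zero would be a
solution, contrary to (U).

Choose $x_0\in\partial S$ at which the order $m\ge1$ of the zero is least. All
derivatives of order less than $m$ vanish on $\partial S$, and one of them has
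nonzero gradient at $x_0$. So in a neighborhood $U$ of $x_0$ the set
$\partial S$ lies on a smooth hypersurface $\Gamma$, which divides $U$ into two
connected parts. Each part lies in $S$ or misses $S$. As $x_0\in\partial S$ and
$S$ is the closure of its interior, exactly one part lies in $S$.

Consequently $\Gamma\subset\partial S$, and $u$ vanishes to order $m$ along all
of $\Gamma$. So $u=d^mu_1$, where $d$ is a defining function of $\Gamma$ and
$u_1(x_0)\ne0$. After shrinking $U$ we have $Z\cap U\subset\Gamma$. Proposition
\ref{Plocal} gives $g=0$ near $x_0$, a contradiction.
\end{proof}

For Proposition \ref{Plocal} we need a regularity result of the type established
by Kinderlehrer, Nirenberg and Spruck \cite{kns}. A proof by their method is
included in section \ref{Aanalytic}.

\begin{lemma}\label{Lanalytic}
Let $h$ be biharmonic in $U^+$ and smooth up to $\Gamma$, with $J^2h=0$ on
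$\Gamma$. Near every point of $\Gamma$ where $\dn\Delta h\ne0$, the hypersurface
$\Gamma$ is analytic and $h$ extends analytically across it.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{Plocal}]
\textbf{(1)} Put $h=\rho^{-1}\Delta^{M-2}g$ and $w=\Delta h$. Since $\Delta^2h$
is a measure, $h\in W^{3,q}_{\rm loc}(U)$ for some $q>1$. As $h=0$ in $U^-$, the
trace of $J^2h$ on $\Gamma$ vanishes. In $U^+$ the function $w\in W^{1,q}_{\rm
loc}$ is harmonic with zero trace. Hence $w$, and then $h$, is smooth up to
$\Gamma$ from that side.

If $\dn w\equiv0$ on $\Gamma$, then $w$ is harmonic in $U$. By analyticity we
get in turn $w=0$, $h=0$ and $g=0$. Suppose therefore that $\dn w\neq0$ at some
point of $\Gamma$. We choose new orthonormal coordinates $(x',x_n)$ centered
there and shrink $U$. By Lemma \ref{Lanalytic},
\[
U^+=\{d>0\},\qquad d=x_n-\varphi(x'),\qquad h=\gamma\,d^3\quad\text{in }U^+,
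\]
with $\varphi$ and $\gamma$ analytic, $|\varphi|\le K|x'|^2$ and $\gamma(0)\ne0$.

\textbf{(2)} One of the first two original coordinate vectors is not normal to
$\Gamma$ at $0$. Write it in the new coordinates as $e=(\omega,\beta)$, with
$\omega\ne0$. Let $\ell=1/(K+1)$, $p=(0,-\ell)$, and let
$(I',I_n)=\ell^2(x-p)/|x-p|^2$. The complex function
\[
V_\tau=|x-p|^{2-n}\exp\tau\bigl(|\omega|(I_n-\ell)-i\,\omega\cdot I'\bigr)
\]
is harmonic near $0$, being the Kelvin transform of a harmonic exponential. We
have
\begin{equation}
I_n-\ell=-x_n-\frac{|x'|^2}\ell+O(x_n^2+|x|^3),\quad
I'=x'+O(|x'||x_n|+|x|^3).\label{kelvin}
\end{equation}
So, for small $U$ and $\tau\ge1$,
\begin{equation}
|V_\tau|+\tau^{-1}|\nabla V_\tau|\le Ce^{-c\tau(d+|x'|^2)}\qquad\text{in }U^+.
\label{decay}
\end{equation}
Take $\chi\in C_0^\infty(U)$ equal to one near $0$, and put
\[
\Lambda_\tau(F)=\int_{U^+}\chi\,h\,F\,V_\tau\,dx .
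\]

\textbf{(3)} Suppose that $\Delta g_F=Fh$ in $U$, with $g_F$ bounded and
$g_F=0$ in $U^-$. Then (\ref{decay}) gives, with a new $c>0$,
\[
|\Lambda_\tau(F)|=\Bigl|\int g_F\,\Delta(\chi V_\tau)\,dx\Bigr|
\le Ce^{-c\tau}\sup|g_F| .
\]
This applies to $F=\rho$ with $g_F=\Delta^{M-3}g$, which is continuous because
its Laplacian is locally bounded. Here we use $M\ge3$.

Write $\tau_j=j!$. The estimate also applies to the part $F$ of $\rho$ formed by
the constant and the terms of index less than $j$. This $F$ is entire and
bounded by $2e^{\tau_{j-1}}$ on the complex unit ball. The linear
Cauchy--Kovalevskaya theorem solves $\Delta g_F=F\gamma d^3$ with zero Cauchy
data on $\Gamma$, in a neighborhood independent of $j$, and with
$|g_F|\le Ce^{\tau_{j-1}}$. We take $U$ inside this neighborhood and replace
$g_F$ by zero in $U^-$.

The terms of index greater than $j$ have sum $O(e^{-\sqrt{\tau_{j+1}}})$
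uniformly. Let $j$ have the parity corresponding to $e$, so that the $j$-th
cosine is $\cos(\tau_je\cdot x+\phi_j)$ for some real $\phi_j$. By subtraction,
\begin{equation}
\delta e^{-\sqrt{\tau_j}}\,
\bigl|\Lambda_{\tau_j}\bigl(\cos(\tau_je\cdot x+\phi_j)\bigr)\bigr|
\le C\bigl(e^{\tau_{j-1}-c\tau_j}+e^{-\sqrt{\tau_{j+1}}}\bigr).\label{upper}
\end{equation}

\textbf{(4)} Substitute $x'=\tau^{-1/2}z$ and $d=t/\tau$, and let $\varphi_2$ be
the quadratic part of $\varphi$. By (\ref{kelvin}), (\ref{decay}) and dominated
convergence, $\tau^{(n+7)/2}\Lambda_\tau(e^{i\tau e\cdot x})$ tends to
\[
\gamma(0)\,\ell^{2-n}\int_0^\infty t^3e^{-(|\omega|-i\beta)t}\,dt
\int_{\R^{n-1}}e^{-(|\omega|-i\beta)\varphi_2(z)-|\omega||z|^2/\ell}\,dz .
\]
This is nonzero, since the last integral is Gaussian with a quadratic form of
positive definite real part. For $e^{-i\tau e\cdot x}$ the rescaled integrand is
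$e^{-2i\sqrt\tau\,\omega\cdot z}$ times a function converging in $L_1$, so the
corresponding limit is zero by the Riemann--Lebesgue lemma.

The left side of (\ref{upper}) is therefore at least
$c\,e^{-\sqrt{\tau_j}}\tau_j^{-(n+7)/2}$ for large $j$. This contradicts
(\ref{upper}), because $\tau_{j+1}/\tau_j\to\infty$.
\end{proof}

\begin{remark}
The Haar property is never vacuous: for any $P$ and $G$, some
$f\notin X(P,G)$ has a best approximation. Take a small ball $B\Subset G$ and a
smooth $g$ supported in $\ov B$, equal to $\pm e^{-1/\dist(x,\partial B)}$ in $B$
near $\partial B$. With the right sign, $f_0=P^*g$ is positive in
$B\setminus K$ for a smaller concentric closed ball $K$. Let $A$ be a closed
concentric shell in $B\setminus K$. Interior estimates and Dirichlet uniqueness
in small balls give $\max_K|v|\le C\int_A|v|$ for solutions $v$. Replace $f_0$ by
zero on $K\cap\{|f_0|<\varepsilon\}$. By Hahn--Banach, adding a density of size
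$O(\varepsilon)$ on $A$ makes it an annihilator again. For small $\varepsilon$,
item 1 of Lemma \ref{Lsufficient} applies to this measure with $u=0$.
\end{remark}

\section{Generalization of Haar's theorem\label{Shaar}}

Theorem \ref{Tfour} excludes the order $M-2$ for all operators. With one more
derivative, uniqueness is governed by the Dirichlet problem.

\begin{theorem}\label{Thaar}
Let $P$ satisfy (U).

1. If (D) holds, then $P$ has the Haar property of every order $k$ with
$M-1\le k\le2M-1$. In particular this is true for $\Delta^M$.

2. If $M\ge2$ and $P$ has the Haar property of order $M-1$, then the Dirichlet
problem is uniquely solvable in every subdomain.

3. If $M\ge2$ and $P=P^*$, then the Haar property of order $M-1$, unique
solvability of the Dirichlet problem in every subdomain, and (D) are equivalent.
\end{theorem}

\begin{proof}
1. Suppose that uniqueness fails, and take $u$, $g$, $Z$ from Lemma
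\ref{Lnecessary}. Since $Z$ has measure zero, $g\not\equiv0$ in some component
$W$ of $D\setminus Z$. There $P^*g=0$, so by (U) the set $W$ does not meet
$D\setminus\ov G$. Hence $W\subset G$ and $\partial W\subset Z$.

As $k\ge M-1$, Taylor's formula gives
$|\nabla^ju|\le C\dist(x,\partial W)^{M-j}$ in $W$ for $j\le M$. Take
$\chi_\varepsilon\in C_0^\infty(W)$ with
$|\nabla^j\chi_\varepsilon|\le C\varepsilon^{-j}$, equal to one at distance more
than $\varepsilon$ from $\partial W$. The derivatives of
$(1-\chi_\varepsilon)u$ up to order $M$ are uniformly bounded and tend to zero
pointwise in $W$. So $u\in H_0^M(W)$. By (D) and (U) we get $u=0$, a
contradiction.

2. Let $u\in X(P,G)$ be nonzero with zero Dirichlet data. Since the index is
zero, there is also a nonzero $g\in C^\infty(\ov G)$ with $P^*g=0$ and zero
Dirichlet data. Green's formula gives
\[
T(\phi):=\int_Gg\,P\phi\,dx=\int_{\partial G}\sum_{j<M}m_j\,\dn^j\phi\,d\sigma
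\]
with smooth $m_j$. This functional annihilates $X(P,G)$. It is nonzero, for
otherwise the extension of $g$ by zero would violate (U).

Let $S$ be the union of those components $\Gamma$ of $\partial G$ whose
contribution $T_\Gamma$ is nonzero. Every smooth function on $\ov G$ is a
difference of two positive ones. So we can choose a smooth $f$ without zeros on
$S$ such that $T_\Gamma(f)>0$ for every $\Gamma\subset S$. On each of these
$\Gamma$ there is a tangent field $Y$ with
\[
\operatorname{div}_\Gamma Y=\frac{T_\Gamma(f)}{\sigma(\Gamma)}
-\sum_{j<M}m_j\,\dn^jf ,
\]
since the right side has mean zero. Add
$\operatorname{div}_\Gamma(Y\phi/f)$ to the integrand of $T_\Gamma$. This does
not change $T$, and the integrand still depends only on $J^{M-1}\phi$, as
$M\ge2$. For $\phi=f$ it is now positive on $S$. Item 2 of Lemma
\ref{Lsufficient} gives non-uniqueness.

3. It remains to show that if (D) fails, then Dirichlet uniqueness fails in
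some subdomain. Choose the sign of $P$ so that its quadratic form is bounded
below. On a subdomain $G\supset\ov W$, where $W$ violates (D), the lowest
Dirichlet eigenvalue is at most zero. Solve $\Delta\psi=-1$ in $G$ with
$\psi=0$ on $\partial G$. The field $\nabla\psi$ points inward, and its flow
carries $G$ to subdomains $G_t\subset G$ of volume $e^{-t}|G|$. The lowest
eigenvalue of $G_t$ is continuous in $t$. It is positive for large $t$ by the
inequalities of G\aa rding and Friedrichs. So it vanishes for some $t\ge0$.
\end{proof}

Item 1 with $M=1$, $k=0$ gives the Haar property of $\Delta$, which was the
remaining assertion of Theorem \ref{Tmain}.

\section{Appendix}

\subsection{Proof of Proposition \ref{Pfree}\label{Afree}}

We look for a solution of the adjoint equation with $M+1$ vanishing Cauchy
data. To avoid a loss of derivatives, we express the displacement of the
boundary through the unknown function; a related device is used in \cite{fmw}.
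Smoothness of the boundary comes from the parameter trick of Angenent
\cite{angenent}.\medskip

\begin{proof}
\textbf{(1)} Dilate by $1/\varepsilon$ about the given point and multiply $P$ by
$\varepsilon^{2M}$. The adjoints $L_\varepsilon$ of the resulting operators have
coefficients smooth in $(\varepsilon,x)$ for $x\in B_2$ and small
$\varepsilon$. The operator $L_0$ is homogeneous with constant coefficients.

Put $B=B_1$, $r=|x|$ and $t=1-r$. Since $M+1\le2M-1$, the Cauchy--Kovalevskaya
theorem gives a solution of $L_0g_0=0$ near $\Sp$ with
$g_0=t^{M+1}(1+O(t))$. Fix a collar $0\le t\le2t_0$ where it is defined and
where $\partial_rg_0/t^M$ has no zeros. Extend $g_0$ smoothly from this collar
to $\ov B$. Then $f_0=L_0g_0$ is supported in $K=\{t\ge2t_0\}$. Let $\chi$ be a
smooth radial function, equal to one near $\Sp$ and zero for $t\ge t_0$.

\textbf{(2)} Let $\mathcal V$ consist of the $v\in C^{2M,1/2}(\ov B)$ with
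$J^{M-1}v=0$ on $\Sp$. For small $v\in\mathcal V$ put
\[
\eta=-\frac{\chi v}{\partial_rg_0},\qquad\Phi(x)=x+\eta\,\frac xr,\qquad
\widetilde g=g_0+(1-\chi)v .
\]
Dividing a function which vanishes on $\Sp$ by $t$ costs one derivative. Hence
$t^j\eta\in C^{M+j,1/2}(\ov B)$ for $0\le j\le M$, and by Leibniz' rule
\begin{equation}
t^{(|\beta|-M)_+}\,\partial^\beta\eta\in C^{0,1/2}(\ov B)
\qquad\text{for }|\beta|\le2M.\label{weighted}
\end{equation}
All these expressions are bounded linear operators of $v$. In particular $\Phi$
is $C^2$-close to the identity and maps $B$ onto a strictly convex domain $G$.
Put
\[
g=\widetilde g\circ\Phi^{-1},\qquad
\mathcal F(\varepsilon,v)=(L_\varepsilon g)\circ\Phi .
\]

By the chain rule, $\mathcal F$ is a sum of terms
\[
c(\varepsilon,\Phi,\nabla\Phi)\,\partial^\alpha\widetilde g\,
\prod_i\partial^{\beta_i}\Phi_{k_i},\qquad
|\beta_i|\ge2,\quad|\alpha|+\sum_i(|\beta_i|-1)\le2M,
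\]
with smooth $c$. If some $|\beta_i|>M$, then
$\sum_i(|\beta_i|-M)_+\le M+1-|\alpha|$. Near $\Sp$ we have $\widetilde g=g_0$,
and $\partial^\alpha g_0$ is then divisible by $t^{M+1-|\alpha|}$. This supplies
the weights needed in (\ref{weighted}). Since $C^{0,1/2}(\ov B)$ is a Banach
algebra, $\mathcal F$ is a $C^\infty$ map into it.

\textbf{(3)} We have $\mathcal F(0,0)=f_0$. The first variation of $g$ is
$(1-\chi)v-\eta\,\partial_rg_0=v$, so
\[
D_v\mathcal F(0,0)v=L_0v+\eta\,\partial_rf_0=L_0v .
\]
The operator $L_0:\mathcal V\to C^{0,1/2}(\ov B)$ has index zero and is
injective by Plancherel's theorem. By the implicit function theorem, for
$(\varepsilon,f)$ near $(0,f_0)$ the equation $\mathcal F(\varepsilon,v)=f$ has a
unique small solution.

Suppose that $f$ is smooth. Include a rotation $A$ near the identity as a
further parameter, replacing $L_\varepsilon$ and $g_0$ by their pullbacks under
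$A$. The map $\mathcal F$ remains jointly smooth. The function $v\circ A$ is
small and solves the rotated equation with right side $f\circ A$. By uniqueness
it is the implicit function, so it depends smoothly on $A$. The same follows
for $\eta\circ A$. Hence $\eta|_\Sp$ and $\partial G$ are of class $C^\infty$.

\textbf{(4)} Fix a small $\varepsilon>0$ and a parametrix $E$ of
$L_\varepsilon$. Take $\zeta\in C_0^\infty(\{t>t_0\})$ equal to one near $K$.
Riemann sums give finitely supported measures $\nu_i$ on $K$ which converge
weakly to $f_0\,dx$. Put
\[
f_i=\nu_i-L_\varepsilon\bigl(\zeta E(\nu_i-f_0)\bigr).
\]
The operator $L_\varepsilon E-1$ is smoothing, and the kernel of $E$ is smooth
off the diagonal. So the $f_i$ are smooth, supported in $\supp\zeta$, and
converge to $f_0$ in $C^\infty$. We apply step (3) with $f=f_i$ for a large $i$,
and put $\nu=\nu_i$.

As $\Phi$ is the identity on $\supp\zeta$, we have $L_\varepsilon g=f$ in $G$.
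Also $g\in C^M(\ov G)$ and $J^Mg=0$ on $\partial G$. By regularity for the
Dirichlet problem, $g\in C^\infty(\ov G)$. Near the boundary $g$ is comparable
to $\dist(x,\partial G)^{M+1}$, so $\dn^{M+1}g$ has no zeros on $\partial G$.

For $\phi\in X(L_\varepsilon^*,G)$, Green's formula now gives
\[
\int\phi\,d\nu=\int_G\phi\,L_\varepsilon g\,dx
=\sum_{j=0}^{M-2}\int_{\partial G}m_j\,\dn^j\phi\,d\sigma .
\]
Indeed, its boundary terms pair $\dn^ig$ with $\dn^j\phi$ for $i+j\le2M-1$, and
only those with $i\ge M+1$ survive. Up to sign, $m_{M-2}$ is $\dn^{M+1}g$ times
the principal symbol at the normal, so it has no zeros. It remains to undo the
dilation.
\end{proof}

\subsection{Proof of Lemma \ref{Lanalytic}\label{Aanalytic}}

We use Morrey's theorem \cite[sections 6.7--6.8]{morrey}, in the form applied in
\cite{kns}. It concerns a smooth solution, in a half ball, of a nonlinear system
with analytic equations and analytic conditions on the flat boundary. If the
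linearization at the origin is elliptic and satisfies the complementing
condition of \cite{adn}, then the solution is analytic up to the boundary near
the origin.\medskip

\begin{proof}
Put $w=\Delta h$. Place the origin at the given point, with the $x_n$-axis along
the inner normal, and normalize $\partial_nw(0)=1$. Then
$h=x_n^3/6+O(|x|^4)$. The function
\[
H=2\,\partial_nh-x_nw
\]
is harmonic in $U^+$ and is $O(|x|^3)$. On $\Gamma$ we have $w=H=0$ and
$\nabla H=-x_n\nabla w$.

Introduce the coordinates $y=(x',w(x))$ and write $x_n=\psi(y)$. These
coordinates are harmonic, so
$\Delta=\sum a_{ij}\partial_{y_i}\partial_{y_j}$. The coefficients
$a_{ij}=\nabla y_i\cdot\nabla y_j$ are analytic functions of $\nabla_y\psi$ and
equal $\delta_{ij}$ at the origin. Thus
\begin{align*}
\sum a_{ij}(\nabla\psi)\,\psi_{y_iy_j}&=0,&
\sum a_{ij}(\nabla\psi)\,H_{y_iy_j}&=0&&\text{for }y_n>0,\\
H&=0,&H_{y_n}+\psi&=0&&\text{for }y_n=0 .
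\end{align*}
Give $\psi,H$ the weights $2,3$, the equations the weights $0,-1$, and the
boundary conditions the weights $-3,-2$. The second derivatives of $H$ vanish at
the origin, so the principal part of the linearization there is
\[
\Delta\dot\psi=\Delta\dot H=0\quad(y_n>0),\qquad
\dot H=\dot H_{y_n}+\dot\psi=0\quad(y_n=0).
\]
This system is elliptic. For solutions proportional to
$e^{i\xi\cdot y'-|\xi|y_n}$, the boundary conditions force first $\dot H=0$ and
then $\dot\psi=0$. So the complementing condition holds.

Hence $\psi$ is analytic up to $y_n=0$. It follows that $\Gamma$ is analytic and
that $w$ extends analytically across it. The same theorem, applied to
$\Delta h=w$ with $h|_\Gamma=0$, gives the extension of $h$.
\end{proof}

\section{Some open problems}

\begin{enumerate}
\item Does the Haar property fail for every operator of order at least six with
analytic coefficients? We have proved this for $\Delta^M$.

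\item For a general operator of order four, does uniqueness fail on
\emph{every} subdomain, as it does for $\Delta^2$?

\item Does item 3 of Theorem \ref{Tmain} hold for approximants which are only
continuous on $\ov G$? Their zero sets may accumulate on all of $\partial G$.

\item The function in item 1 of Theorem \ref{Tmain} is only Lipschitz. For which
$M$ is best polyharmonic approximation on a ball unique for $f\in C^1$?

\item Theorem \ref{Tgauss} is perturbative. Which positive measures have a Gauss
cubature (\ref{gauss}) with $N$ nested hypersurfaces?
\end{enumerate}

\end{document}
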